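# Limit paths of Levenberg–Marquardt methods for parametric equations with convex constraints and nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a parametric system of equations with convex constraints and start a Levenberg–Marquardt method, at each parameter value, from the point computed for the previous one. If the solutions are not isolated, there are many curves of solutions. We ask which of them is computed as the parameter step $h$ tends to zero. We assume a locally Lipschitz derivative and, along the curve, a local error bound that is uniform in the parameter. For the regularization $\mu\|F\|^\theta$ with $1\le\theta<2$, the constrained and the projected method of Kanzow, Yamashita and Fukushima both select the solution of Moreau's sweeping process, even with one iteration per parameter value. Their errors are $O(h^{2-\theta})$ and $O(h^{1-\theta/2})$, and neither exponent can be increased. For the original choice $\theta=2$, this selection rule fails. We identify a curve whose velocity minimizes an explicit combination of speed and curvature of $F$. The constrained method converges to it with order one if $F$ is $C^3$ and if, along the curve, the parameter derivative is nonzero and a linearized Slater condition holds. Examples with $\theta=2$ show that the two methods can have different limits and that the Slater condition cannot be dropped.

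*Keywords:* Constrained equations; Levenberg–Marquardt method; Path-following; Error bounds; Sweeping process

## 1. Introduction

This paper is concerned with the family of constrained systems

$$F(t,x)=0,\quad x\in X. \tag{1}$$

The parameter $t$ varies in an open interval $\mathcal I\supset[0,T]$, the set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathcal I\times\mathcal O\to\mathbb R^m$ has a locally Lipschitz derivative, where $\mathcal O\supseteq X$ is open. No relation between $m$ and $n$ is required. We write $X^*(t)$ for the solution set.

For fixed $t$, Kanzow, Yamashita and Fukushima [13] proposed two Levenberg–Marquardt methods. The *constrained* method minimizes a regularized linear model over $X$. The *projected* method minimizes it over $\mathbb R^n$ and projects the result onto $X$. Extending [20], they proved quadratic convergence under error bounds that allow nonisolated solutions. Their regularization parameter is $\mu\|F\|^2$, and other powers $\mu\|F\|^\theta$ are analysed in [9,3]. For linear convergence of the projected method under weaker error bounds, see [5,4].

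In Section 4 of [13], parametric problems are solved by starting each run at the solution found for the preceding parameter value. With isolated solutions, there is only one curve for such a procedure to follow. With nonisolated solutions there are many. For a parameter step $h$, the local theory says that each run moves the point by $O(h)$. As there are $T/h$ runs, this does not determine the outcome. We therefore ask which curve is computed as $h\to0$, and whether both methods compute the same one.

The velocity of a curve of solutions belongs to

$$V(t,x):=\{w\in T_X(x)\mid F_t(t,x)+F_x(t,x)w=0\}, \tag{2}$$

where $T_X(x)$ is the tangent cone of $X$. Suppose that the constrained error bound of [13] holds along the curve in question, locally uniformly in $t$. For $1\le\theta<2$, we show that both methods converge to the curve of least speed,

$$\xi'(t)=\operatorname{argmin}\{\|w\|^2\mid w\in V(t,\xi(t))\}, \tag{3}$$

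with the sharp orders $2-\theta$ and $1-\theta/2$, respectively. No rank condition is needed, and the number of iterations per parameter value is arbitrary.

The exponent $\theta=2$ behaves differently. Assume in addition that $F$ is $C^3$, and that $F_t\ne0$ and a linearized Slater condition hold along the curve. Then the constrained method converges with order one to the solution of

$$\xi'(t)=\operatorname{argmin}\Big\{\mu\|F_t\|^2\|w\|^2+\tfrac14\|\Pi F_{xx}(w,w)\|^2\ \Big|\ w\in V(t,\xi(t))\Big\}. \tag{4}$$

Here $\Pi$ is the orthogonal projector onto $(\operatorname{range}F_x)^\perp$, and all derivatives are taken at $(t,\xi(t))$. The vector $\Pi F_{xx}(w,w)$ is the one that defines intrinsic curvature in nonlinear regression [2]. It produces a drift along the solution set that does not vanish with $h$. The drift can even move a variable on which $\|F\|$ does not depend.

Law (3) is Moreau's sweeping process [16] for the sets $X^*(t)$. For $X=\mathbb R^n$ and surjective $F_x$, it is the classical pseudoinverse rule, see, e.g., [14]. Its usual discretization projects exactly onto the moving set, and has order $1/2$ for convex and prox-regular sets that move in a Lipschitz way [16,8]. Closest to our work are [19,6], where smooth inequality constraints are linearized and order $1/2$ is obtained under a uniform Mangasarian–Fromovitz condition. Approximate projections are treated in [11,10]. The tolerance in [11] is $o(h^2)$ in the squared distance, whereas the projected method may stay at a distance of order $h$ from $X^*(t)$. For a fixed intersection of manifolds, the limits of Newton-type and projection methods are compared with the nearest solution in [18,7,21]. We are not aware of earlier results on the curve selected by a Levenberg–Marquardt method under an error bound, or of an earlier appearance of (4).

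Section 2 states the algorithm and develops the tools common to both methods. Sections 3 and 4 treat the constrained and the projected method. Section 5 contains four examples that show the limits of the theorems, and Section 6 contains some final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_\delta(x)$ is a closed ball, and $P_X$ is the projection onto $X$. The letter $C$ stands for positive constants that may change from line to line. They never depend on $h$ or on an iteration index.

## 2. Path-following with nonisolated solutions

The algorithm and the error bound are given in Section 2.1. Section 2.2 introduces the curves that will occur as limits, and Section 2.3 gives a criterion for a sequence to follow such a curve. Section 2.4 collects estimates for a single step.

### 2.1. Algorithm and assumptions

For $x\in X$ and $\lambda>0$, consider the subproblem

$$\min_d\ \|F(t,x)+F_x(t,x)d\|^2+\lambda\|d\|^2. \tag{5}$$

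A *constrained step* solves (5) subject to $x+d\in X$ and returns $x^+:=x+d$. A *projected step* solves (5) over $\mathbb R^n$ and returns $x^+:=P_X(x+d)$. The following algorithm uses one of these two kinds of step throughout.

**Algorithm 2.1** (Levenberg–Marquardt Path-Following).

(S.0) Choose $x^0\in X^*(0)$, $h>0$, $\mu>0$, $\theta\in[1,2]$. Set $i:=1$, and write $t_j:=jh$.

(S.1) If $t_i>T$, STOP. Otherwise set $x:=x^{i-1}$ and choose $\ell_i\in\{1,2,\dots,\infty\}$.

(S.2) Repeat $\ell_i$ times, as long as $F(t_i,x)\neq0$: replace $x$ by $x^+$, computed with $t=t_i$ and $\lambda:=\mu\|F(t_i,x)\|^\theta$.

(S.3) Let $x^i$ be the last point obtained, or the limit if there are infinitely many. Set $i\leftarrow i+1$ and go to (S.1).

Our basic assumption is the parametric form of the error bound in [13, Assumption 2.2]. It is also known as Robinson stability [12].

**Definition 2.2.** A solution $(t^*,x^*)$ of (1) is *stable* if there is $c_1>0$ such that

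$$c_1\operatorname{dist}(x,X^*(t))\le\|F(t,x)\| \tag{6}$$

for all $(t,x)\in\mathcal I\times X$ in a neighbourhood of $(t^*,x^*)$, where $\operatorname{dist}(x,\emptyset):=\infty$.

Stable solutions form a relatively open subset of the set of all solutions. Below, $K$ is a compact set of stable solutions, usually the graph of a curve. Points of $\mathcal I\times X$ are called *near $K$* if they lie in a common ball with centre in $K$ and sufficiently small radius. By compactness, there are constants $0<c_1\le1\le L$ and $c_2>0$ such that (6) and

$$\|F(P')-F(P)-F'(P)(P'-P)\|\le c_2\|P'-P\|^2, \tag{7}$$

$$\|F(P')-F(P)\|\le L\|P'-P\|,\qquad\|F'(P)\|\le L \tag{8}$$

hold for $P=(t,x)$ and $P'=(t',x')$ near $K$. By (6) and (8), passing to a nearest solution enlarges the radius by at most a fixed factor. We reduce the radius finitely many times without further mention.

Applying (7) at $sP+(1-s)P'$, with $0\le s\le1$, gives

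$$\|F(sP+(1-s)P')\|\le\|F(P)\|+\|F(P')\|+c_2s(1-s)\|P-P'\|^2. \tag{9}$$

Applying (6) and (8) at $(t+h,p)$, where $p\in X^*(t)$ is nearest to $x$, gives

$$\operatorname{dist}(x,X^*(t+h))\le\operatorname{dist}(x,X^*(t))+Lh/c_1. \tag{10}$$

### 2.2. Curves of solutions

For a solution $(t,p)$, let

$$D(t,p):=\{\tau\in T_X(p)\mid F_x(t,p)\tau=0\},$$

and let $N(t,p)$ be the polar cone of $D(t,p)$. The next lemma shows in particular that $X^*(t)$ is prox-regular at stable solutions. Results of this kind are known, see, e.g., [1].

**Lemma 2.3.** *Let $(t,p)$ be a solution near $K$.*

(a) $c_1\operatorname{dist}(w,D(t,p))\le\|F_x(t,p)w\|$ *for all $w\in T_X(p)$.*

(b) *$D(t,p)$ is the Bouligand tangent cone of $X^*(t)$ at $p$.*

(c) *For $v\in N(t,p)$ and $(t,z)$ near $K$,*

$$v^T(z-p)\le C\|v\|\big(\|z-p\|^2+\|F(t,z)\|\big). \tag{11}$$

**Proof.** Let $w\in T_X(p)$. Since $X$ is convex, it contains points $x_s=p+sw+o(s)$ for $s\downarrow0$. If $p_s\in X^*(t)$ is nearest to $x_s$, then (6) gives $c_1\|p_s-x_s\|\le s\|F_xw\|+o(s)$. Hence $(p_s-p)/s$ has a cluster point $\tau$ with $c_1\|\tau-w\|\le\|F_xw\|$, and $\tau$ is tangent to $X^*(t)$. Every tangent vector of $X^*(t)$ lies in $D(t,p)$, so (a) follows. If $w\in D(t,p)$, then $\tau=w$, which proves (b). Finally, $v^T(z-p)\le\|v\|\operatorname{dist}(z-p,D(t,p))$, so (c) follows from (a) and (7). □

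We treat (3) and (4) together. Let $U$ be a relatively open set of stable solutions. A *cost* on $U$ is a function

$$\varphi(t,x;w)=\tfrac12w^TG(t,x)w+b(t,x)^Tw,$$

where $G$ and $b$ are locally Lipschitz on $U$ and $G$ is symmetric positive definite.

**Definition 2.4.** A *$\varphi$-path* is a Lipschitz curve $\xi:[0,T]\to X$ whose graph lies in $U$ and which satisfies

$$\xi'(t)=\operatorname{argmin}\{\varphi(t,\xi(t);w)\mid w\in V(t,\xi(t))\}\quad\text{for almost all }t. \tag{12}$$

If $U$ consists of all stable solutions, $G=I$ and $b=0$, we call $\xi$ a *slow path*.

Thus the error bound along the curve is part of the definition of a path.

**Lemma 2.5.** *A Lipschitz curve with graph in $U$ is a $\varphi$-path if and only if*

$$-\big(G(t,\xi(t))\xi'(t)+b(t,\xi(t))\big)\in N(t,\xi(t))\quad\text{for almost all }t. \tag{13}$$

**Proof.** At a point $t\in(0,T)$ of differentiability, we have $F_t+F_x\xi'=0$, and both $\xi'$ and $-\xi'$ lie in the convex cone $T_X(\xi(t))$. Hence $V(t,\xi(t))=\xi'+D(t,\xi(t))$, and (13) is the optimality condition for (12). □

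By Lemma 2.3(b), a slow path is therefore a solution of the sweeping process for the sets $X^*(t)$. It does not depend on the equations used to describe these sets. The next proof adapts the standard arguments of [16,8].

**Proposition 2.6.** *If $(0,x^0)\in U$, then a $\varphi$-path with $\xi(0)=x^0$ exists for sufficiently small $T>0$. For any $T$, there is at most one such path.*

**Proof.** Take $K=\{(0,x^0)\}$. Let $p^0:=x^0$, and let $p^i$ minimize $\varphi(t_{i-1},p^{i-1};(p-p^{i-1})/h)$ over $p\in X^*(t_i)$. By (10) and coercivity, the vectors $w^i:=(p^i-p^{i-1})/h$ are bounded independently of $h$. Hence the points stay near $K$ for small $T$. A subsequence of their piecewise linear interpolants converges uniformly to a Lipschitz curve $\xi$ of solutions.

By Lemma 2.3(b), $-(Gw^i+b)\in N(t_i,p^i)$, with $G,b$ taken at $(t_{i-1},p^{i-1})$. Fix $t<T$ and $z\in X^*(t)$ close to $\xi(t)$. Multiply (11) at $(t_i,p^i)$ by $h$, sum over $t_i\in(t,t+s]$, and pass to the limit. Since $\|F(t_i,z)\|\le Ls$, we obtain

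$$-\big(G(\xi(t+s)-\xi(t))+sb\big)^T(z-\xi(t))\le Cs\big(\|z-\xi(t)\|^2+s\big),$$

now with $G,b$ taken at $(t,\xi(t))$. Dividing by $s$, letting $s\downarrow0$ and using Lemma 2.3(b) gives (13).

Suppose two paths $\xi,\tilde\xi$ agree at some parameter value, and put $e:=\xi-\tilde\xi$. For slightly larger $t$, apply (11) and (13) to each path, with the other one as $z$, and add. This yields $e^TG(t,\xi)e'\le C\|e\|^2$. Gronwall's lemma for $e^TG(t,\xi)e$ gives $e=0$ locally, and uniqueness follows. □

In the remaining results, $T$ need not be small.

### 2.3. A comparison lemma

The following lemma bounds the error by $\eta$, where $\eta$ may be as small as $h$. Its proof uses a telescoping sum. This idea comes from first-order error estimates for the implicit Euler method, see [15,17].

Given a $\varphi$-path $\xi$ and points $x^i\in X$, we write

$$v^i:=\frac{x^i-x^{i-1}}h,\qquad e^i:=x^i-\xi(t_i),$$

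and let $G_i,b_i,\varphi_i$ be the values of $G,b,\varphi$ at $(t_i,\xi(t_i))$.

**Lemma 2.7.** *Let $\xi$ be a $\varphi$-path and $C_0,\delta_0>0$. There are $C,\eta_0>0$ with the following property. Let $h\le\eta\le\eta_0$ and $x^0=\xi(0)$. Suppose that, whenever $t_i\le T$ and $\|e^0\|,\dots,\|e^{i-1}\|\le\delta_0$, the point $x^i\in X$ is defined and satisfies*

$$\|v^i\|\le C_0,\qquad\|F(t_i,x^i)\|\le C_0\eta^2, \tag{14}$$

$$(G_iv^i+b_i)^T(x^i-z)\le C_0\big(\|x^i-z\|^2+\|e^i\|^2+\eta^2\big)\quad\forall z\in X^*(t_i)\cap B_{\delta_0}(x^i). \tag{15}$$

*Then $\|e^i\|\le C\eta$ for all $t_i\le T$.*

**Proof.** Let $K$ be the graph of $\xi$. Choose $\delta_1\le\delta_0$ and $\eta_0$ so small that all points below are near $K$ and (15) applies to them. Assume that $t_j\le T$ and $\|e^0\|,\dots,\|e^{j-1}\|\le\delta_1$. It suffices to show $\|e^j\|\le C\eta$ with $C$ independent of $j$, since the assertion then follows by induction if $C\eta_0\le\delta_1$.

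Let $\hat x$ be the piecewise linear interpolant of the $x^i$, and put $e:=\hat x-\xi$. Fix $1\le i\le j-1$ and a point $t\in(t_{i-1},t_i)$ at which (13) holds. Put $R_i:=\|e^{i-1}\|^2+\eta^2$. By (14), both $\|e(t)\|^2$ and $\|e^i\|^2$ are at most $CR_i$.

By (9) and (14), $\|F(t,\hat x(t))\|\le C\eta^2$. We apply (11) and (13) with $z=\hat x(t)$. Replacing $G,b$ by $G_i,b_i$ costs at most $Ch\|e(t)\|$, so

$$-(G_i\xi'(t)+b_i)^Te(t)\le CR_i. \tag{16}$$

Next let $s:=h/(t_{i+1}-t)\in[\frac12,1]$, so that $st+(1-s)t_{i+1}=t_i$, and put $y:=s\xi(t)+(1-s)x^{i+1}$. By (9), (14) and (6), some $z\in X^*(t_i)$ satisfies $\|z-y\|\le CR_i$. Since also $\|x^i-y\|^2\le CR_i$, inequality (15) gives

$$(G_iv^i+b_i)^T(x^i-y)\le CR_i.$$

The identity $(1-s)h=s(t_i-t)$ shows that

$$x^i-y=s\big(e(t)-(t_i-t)(v^{i+1}-v^i)\big).$$

The numbers $a_i:=\varphi_i(v^i)$ are bounded, and convexity of $\varphi_i$ gives

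$$(G_iv^i+b_i)^T(v^{i+1}-v^i)\le\varphi_i(v^{i+1})-\varphi_i(v^i)\le a_{i+1}-a_i+Ch.$$

Consequently,

$$(G_iv^i+b_i)^Te(t)\le(t_i-t)(a_{i+1}-a_i)+CR_i. \tag{17}$$

The left-hand sides of (16) and (17) add up to $\frac12\frac{d}{dt}(e^TG_ie)$. We integrate over $(t_{i-1},t_i)$ and use $\|G_i-G_{i-1}\|\le Ch$ to obtain

$$(e^i)^TG_ie^i-(e^{i-1})^TG_{i-1}e^{i-1}\le h^2(a_{i+1}-a_i)+ChR_i.$$

After summation, the first terms on the right contribute $O(h^2)$. Hence

$$\|e^l\|^2\le C\eta^2+Ch\sum_{i<l}\|e^i\|^2\qquad(l\le j-1).$$

The discrete Gronwall lemma gives $\|e^{j-1}\|\le C\eta$, and so $\|e^j\|\le\|e^{j-1}\|+Ch\le C\eta$. □

### 2.4. Estimates for a single step

Consider a step of either kind from a point $(t,x)$ near $K$ with $F(t,x)\ne0$. Let $p\in X^*(t)$ be nearest to $x$, and write

$$r:=F(t,x),\quad J:=F_x(t,x),\quad y:=x+d,\quad\rho:=r+Jd,\quad\Delta:=\|x-p\|,\quad\omega:=\Delta^2/\lambda.$$

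Comparing $d$ with $p-x$ in (5), as in [20,13], gives

$$\|\rho\|^2+\lambda\|d\|^2\le c_2^2\Delta^4+\lambda\Delta^2. \tag{18}$$

For both kinds of step, $(J^T\rho+\lambda d)^T(z-y)\ge0$ for all $z\in X$. Since $J(z-y)=r+J(z-x)-\rho$, inequality (7) yields

$$\lambda d^T(y-z)\le c_2\|\rho\|\,\|z-x\|^2-\|\rho\|^2 \tag{19}$$

for all solutions $(t,z)$ near $K$.

The error of Algorithm 2.1 will be governed by the number

$$\varepsilon:=h^{2-\theta}/\mu.$$

If $\lambda=\mu\|r\|^\theta$ and $\Delta\le Mh$ for some $M\ge1$, then $c_1\Delta\le\|r\|\le L\Delta$ implies

$$\omega\le M\varepsilon/c_1^2,\qquad\lambda\le L^2M(h/\varepsilon)\Delta. \tag{20}$$

## 3. Constrained Levenberg–Marquardt method

In this section, all steps are constrained steps. Section 3.1 estimates how far such a step is from being normal to the solution set. Section 3.2 deduces convergence to the slow path, and Section 3.3 treats the exponent $\theta=2$.

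### 3.1. Direction of a step

Part (a) of the next lemma is a local convergence estimate of a known type [13,3]. Part (b) controls the direction of the step.

**Lemma 3.1.** *For every $A\ge1$, there is $C$ such that each step from a point near $K$ with $\omega\le A$ and $\lambda\le A\Delta$ satisfies*

(a) $\|d\|\le C\Delta$, $\ \|\rho\|\le C\Delta^2$ *and* $\|F(t,y)\|\le C\Delta^2$,

(b) $d^T(y-z)\le C\Delta\big(\|y-z\|^2+\omega^2\big)$ *for all solutions $(t,z)$ near $K$.*

**Proof.** (a) The bound on $d$ follows from (18). By (7), $\|F(t,y)\|\le\|\rho\|+C\Delta^2$. Let $\bar y\in X^*(t)$ be nearest to $y$. Then $\|y-\bar y\|\le C(\|\rho\|+\Delta^2)$ by (6), and $\|\bar y-x\|\le\|y-p\|+\|d\|\le C\Delta$. Taking $z=\bar y$ in (19) and using $\lambda\le A\Delta$, we get

$$\|\rho\|^2\le C\Delta^2\|\rho\|+\lambda\|d\|\,\|y-\bar y\|\le C\Delta^2(\|\rho\|+\Delta^2).$$

Hence $\|\rho\|\le C\Delta^2$, and (a) follows.

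(b) Note that $\Delta\le A\omega$. By (a) and (19), every solution $(t,z')$ near $K$ satisfies

$$d^T(y-z')\le C\omega\|z'-x\|^2. \tag{21}$$

If $\|z-y\|\le\Delta$, this gives $d^T(y-z)\le C\omega\Delta^2\le C\Delta\omega^2$.

Otherwise put $s:=\Delta/\|z-y\|<1$ and $y_s:=y+s(z-y)$. By (9), (6) and (a), there is $z_s\in X^*(t)$ with

$$\|z_s-y_s\|\le C\big(\Delta^2+s\|z-y\|^2\big).$$

In particular, $\|z_s-x\|\le C\Delta$. Applying (21) to $z_s$ gives

$$s\,d^T(y-z)=d^T(y-z_s)+d^T(z_s-y_s)\le C\omega\Delta^2+C\Delta\big(\Delta^2+s\|z-y\|^2\big).$$

After division by $s$, the right-hand side becomes at most $C\Delta\big((\omega+\Delta)\|z-y\|+\|z-y\|^2\big)$. This proves (b). □

We next show that only the first step at each parameter value matters.

**Lemma 3.2.** *Fix $\kappa\ge1$, let $h/\kappa\le\varepsilon\le\kappa$, and let $h$ be sufficiently small. Suppose that $(t_j,x^j)$ is near $K$ for each $j<i$. Then $x^i$ is well defined. If $d$ is the first step at $t_i$ (with $d:=0$ if there is none) and $y:=x^{i-1}+d$, then*

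$$\|d\|\le Ch,\qquad\|x^i-y\|\le Ch^2,\qquad\operatorname{dist}(x^i,X^*(t_i))\le Ch^2.$$

*Moreover, Lemma 3.1 applies to the first step, with $\Delta\le Ch$ and $\omega\le C\varepsilon$.*

**Proof.** By induction, we may assume $\operatorname{dist}(x^{i-1},X^*(t_{i-1}))\le h$. Then (10) gives $\Delta\le Mh$ at the first step, where $M:=1+L/c_1$. By (20), Lemma 3.1 applies with a fixed $A$ as long as $\Delta\le Mh$. The successive distances $\Delta_0,\Delta_1,\dots$ therefore satisfy $\Delta_{k+1}\le C\Delta_k^2\le\Delta_k/2$, and the corresponding steps have length at most $C\Delta_k$. The estimates follow by summation. They also restore the induction hypothesis for small $h$. □

### 3.2. Convergence to the slow path

**Theorem 3.3.** *Let $\xi$ be a slow path on $[0,T]$ and $\kappa\ge1$. There are $C,\varepsilon_0>0$, independent of $h,\mu,\theta$ and the $\ell_i$, such that Algorithm 2.1 with constrained steps and $x^0=\xi(0)$ satisfies*

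$$\max_{t_i\le T}\|x^i-\xi(t_i)\|\le C\varepsilon\qquad\text{whenever }\ h/\kappa\le\varepsilon\le\varepsilon_0.$$

*In particular, for fixed $\mu>0$ and $\theta\in[1,2)$, the error is $O(h^{2-\theta})$ as $h\to0$.*

**Proof.** We verify the hypotheses of Lemma 2.7 with $\eta:=\kappa\varepsilon$ and small $\delta_0$. Lemma 3.2 gives (14), as well as $\|v^i-d/h\|\le Ch$. For solutions $(t_i,z)$ near $K$, Lemma 3.1(b) then yields

$$(v^i)^T(x^i-z)\le\frac1h\,d^T(y-z)+Ch\|x^i-z\|+Ch^2\le C\big(\|x^i-z\|^2+\eta^2\big).$$

This is (15). For the last assertion, note that $\varepsilon\to0$ and that $h/\varepsilon=\mu h^{\theta-1}\le\mu$ for $h\le1$. □

### 3.3. The limit path for $\theta=2$

For $\theta=2$, we have $\varepsilon=1/\mu$. Theorem 3.3 then says only that the error is at most $C/\mu$ for large $\mu$ and small $h$. We now determine the limit for every $\mu>0$.

**Assumption 3.4.** The mapping $F$ is three times continuously differentiable, and $U$ is the set of stable solutions $(t,x)$ such that $F_t(t,x)\ne0$ and

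$$F_x(t,x)\bar w=0,\quad x+\bar w\in\operatorname{int}X\qquad\text{for some }\bar w\in\mathbb R^n. \tag{22}$$

The linearized Slater condition (22) holds at every interior point of $X$. It places no restriction on the rank of $F_x$. With $\Pi$ as in (4), define

$$f:=\tfrac12\Pi F_{tt}\in\mathbb R^m,\qquad Q:=\Pi F_{tx}\in\mathbb R^{m\times n}.$$

**Lemma 3.5.** *Let Assumption 3.4 hold and $(t^*,x^*)\in U$. There is $\gamma>0$ such that the following statements hold at all solutions $(t,p)$ sufficiently close to $(t^*,x^*)$.*

(a) *Some $\bar w$ satisfies $F_x\bar w=0$, $\|\bar w\|\le1/\gamma$ and $B_\gamma(p+\bar w)\subseteq X$.*

(b) *The nonzero singular values of $F_x$ are at least $c_1$.*

(c) *$\Pi F_t=0$, and $f+Qw=-\frac12\Pi F_{xx}(w,w)$ for all $w\in V(t,p)$.*

**Proof.** (a) By (22), there are $\bar x$ and $\gamma>0$ with $B_{2\gamma}(\bar x)\subseteq X$ and $F_x(t^*,x^*)(\bar x-x^*)=0$. As $(t,p)\to(t^*,x^*)$, we have $F_x(t,p)(\bar x-p)\to0$. Lemma 2.3(a) therefore provides $\bar w\in D(t,p)$ within distance $\gamma$ of $\bar x-p$. Decreasing $\gamma$ afterwards gives the bound on $\|\bar w\|$.

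(b) Let $w\in\mathbb R^n$. By (a), $w+s\bar w\in T_X(p)$ for large $s$. Lemma 2.3(a), applied to this vector, gives $c_1\operatorname{dist}(w,\ker F_x)\le\|F_xw\|$.

(c) By (10), there are points $p_s\in X^*(t+s)$ with $p_s-p=O(s)$. Then $sF_t+F_x(p_s-p)=O(s^2)$, and hence $\Pi F_t=0$.

Now let $w\in V(t,p)\cap\operatorname{int}T_X(p)$. For small $s>0$, we have $p+sw\in X$ and $F(t+s,p+sw)=O(s^2)$. By (6), $X^*(t+s)$ contains a point $p+sw+z_s$ with $z_s=O(s^2)$. Taylor expansion gives

$$0=F_xz_s+\tfrac12s^2\big(F_{tt}+2F_{tx}w+F_{xx}(w,w)\big)+O(s^3).$$

Applying $\Pi$ proves the identity for this $w$. A general $w\in V(t,p)$ is the limit, as $s\downarrow0$, of the vectors $w+s\bar w\in V(t,p)\cap\operatorname{int}T_X(p)$. □

By (a), $U$ is relatively open. By (b), the eigenvalues of $F_xF_x^T$ avoid the interval $(0,c_1^2)$ locally on $U$, so the spectral projector $\Pi$ is locally Lipschitz there. Thus

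$$G:=\mu\|F_t\|^2I+Q^TQ,\qquad b:=Q^Tf \tag{23}$$

define a cost $\varphi$ on $U$, and $2\varphi(w)+\|f\|^2=\mu\|F_t\|^2\|w\|^2+\|f+Qw\|^2$. By (c), its paths are exactly the Lipschitz solutions of (4) with graph in $U$. By Proposition 2.6, they exist locally and are unique.

**Theorem 3.6.** *Let Assumption 3.4 hold, let $\theta=2$, and fix $\mu>0$. Let $\xi$ be a Lipschitz solution of (4) on $[0,T]$ with graph in $U$. Then, for all sufficiently small $h$ and any choice of the $\ell_i$, Algorithm 2.1 with constrained steps and $x^0=\xi(0)$ satisfies*

$$\max_{t_i\le T}\|x^i-\xi(t_i)\|\le Ch.$$

**Proof.** We apply Lemma 2.7 with the cost (23) and $\eta:=h$. Let $K$ be the graph of $\xi$. By compactness, Lemma 3.5 holds near $K$ with a single $\gamma$. Lemma 3.2, with $\kappa:=\max\{1,1/\mu\}$, gives (14). It remains to prove (15).

Put $t:=t_{i-1}$ and $x:=x^{i-1}$, and let $\bar p\in X^*(t)$ be nearest to $x$. In this proof, $G,b,f,Q,\Pi$ and derivatives without arguments are taken at $(t,\bar p)$. The symbols $r,J,\lambda,d,y,\rho$ refer to the first step at $t+h$, and $v:=d/h$. By Lemmas 3.1 and 3.2,

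$$x-\bar p=O(h^2),\qquad v=O(1),\qquad\rho=O(h^2).$$

Taylor expansion gives

$$r=hF_t+F_x(x-\bar p)+\tfrac12h^2F_{tt}+O(h^3),\qquad J=F_x+hF_{tx}+O(h^2).$$

Since $\Pi F_t=0$ and $\Pi F_x=0$, it follows that

$$\lambda=\mu h^2\|F_t\|^2+O(h^3),\qquad\Pi\rho=h^2(f+Qv)+O(h^3). \tag{24}$$

The optimality condition of the subproblem is

$$J^T\rho+\lambda d+\nu=0,\qquad\nu^T(x'-y)\le0\quad\forall x'\in X. \tag{25}$$

In particular, $F_x^T\rho+\nu=O(h^3)$. The Slater condition allows us to bound these two terms separately. Letting $x'$ range over the ball in Lemma 3.5(a), we get

$$\gamma\|\nu\|\le-\nu^T(\bar p+\bar w-y)=\rho^TF_x(\bar p-y)+O(h^3)=O(h^3).$$

Hence $F_x^T\rho=O(h^3)$. By Lemma 3.5(b), the vector $\rho_0:=(I-\Pi)\rho$ is $O(h^3)$ as well. Together with (24), this gives

$$J^T\rho=F_x^T\rho_0+hF_{tx}^T\Pi\rho+O(h^4)=F_x^T\rho_0+h^3Q^T(f+Qv)+O(h^4).$$

The equation in (25) therefore becomes

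$$h^3(Gv+b)+F_x^T\rho_0+\nu=O(h^4). \tag{26}$$

Let $(t+h,z)$ be a solution near $K$. We multiply (26) by $y-z$ and use $\nu^T(z-y)\le0$ and $\rho_0=O(h^3)$. This yields

$$(Gv+b)^T(y-z)\le C\|F_x(z-y)\|+Ch\|z-y\|.$$

Since $F_x(t+h,y)-F_x=O(h)$, inequality (7) at $(t+h,y)$ shows that

$$\|F_x(z-y)\|\le\|F(t+h,y)\|+c_2\|z-y\|^2+Ch\|z-y\|.$$

By Lemma 3.1(a), we conclude that

$$(Gv+b)^T(y-z)\le C\big(\|y-z\|^2+h^2\big).$$

Finally, $\|x^i-y\|\le Ch^2$, $\|v^i-v\|\le Ch$, and $\|G-G_i\|+\|b-b_i\|\le C(\|e^i\|+h)$. Replacing $y,v,G,b$ by $x^i,v^i,G_i,b_i$ gives (15). □

If $F_x$ has full row rank along $\xi$, or if $F$ is affine in $x$, then the curvature term in (4) vanishes. In these cases the limit in Theorem 3.6 is the slow path.

## 4. Projected Levenberg–Marquardt method

In this section, all steps are projected steps. Under (6), such a step need not reduce the distance to the solution set quadratically. Section 4.1 shows that it still has almost the right direction, and Section 4.2 deduces convergence to the slow path.

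### 4.1. Direction of a step

Put $\zeta:=\rho/\lambda$. The optimality condition of (5) and inequality (18) give

$$d=-J^T\zeta,\qquad\zeta=(JJ^T+\lambda I)^{-1}r,\qquad\|\zeta\|^2\le\omega+c_2^2\omega^2. \tag{27}$$

Let $\beta:=c_1^2/(2+2L^2)$ and $q:=\sqrt{1-\beta}$.

**Lemma 4.1.** *Each step from a point near $K$ with $\lambda\le1$ and $2c_2\|\zeta\|\le\beta$ satisfies*

(a) $\|x^+-p\|\le q\Delta$ *and* $\|x^+-x\|\le\|d\|\le2\Delta$,

(b) $(x^+-x)^T(x^+-z)\le C\Delta\big(\|x^+-z\|^2+\|\zeta\|^2+\Delta\big)$ *for all solutions $(t,z)$ near $K$.*

**Proof.** (a) By (19) with $z=p$,

$$\|y-p\|^2=\Delta^2-\|d\|^2+2d^T(y-p)\le(1+\beta)\Delta^2-\|d\|^2-\|\rho\|^2/\lambda.$$

On the other hand, (6) and the Cauchy–Schwarz inequality give

$$c_1^2\Delta^2\le\|r\|^2\le(\|\rho\|+L\|d\|)^2\le(\lambda+L^2)\big(\|\rho\|^2/\lambda+\|d\|^2\big).$$

The last factor is thus at least $2\beta\Delta^2$, and so $\|y-p\|\le q\Delta$. Statement (a) follows because $P_X$ is nonexpansive.

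(b) Let $\bar d:=-F_x(t,p)^T\zeta$. Then $\|d-\bar d\|\le C\Delta\|\zeta\|$, and hence $\|\bar d\|\le C\Delta$. As $\bar d$ is orthogonal to $\ker F_x(t,p)$, we have $-\bar d\in N(t,p)$. So (11) gives $\bar d^T(p-z)\le C\Delta\|p-z\|^2$. The projection satisfies $(x^+-y)^T(x^+-z)\le0$. Therefore

$$\begin{aligned}(x^+-x)^T(x^+-z)&\le d^T(x^+-p)+(d-\bar d)^T(p-z)+\bar d^T(p-z)\\&\le2\Delta^2+C\Delta\|\zeta\|\,\|p-z\|+C\Delta\|p-z\|^2.\end{aligned}$$

Since $\|p-z\|\le\|x^+-z\|+\Delta$, statement (b) follows. □

### 4.2. Convergence to the slow path

**Theorem 4.2.** *Let $\xi$ be a slow path on $[0,T]$. Run Algorithm 2.1 with projected steps, $x^0=\xi(0)$ and any choice of the $\ell_i$.*

(a) *For every $\kappa\ge1$, there are $C,\varepsilon_0>0$, independent of $h,\mu,\theta$, such that*

$$\max_{t_i\le T}\|x^i-\xi(t_i)\|\le C\sqrt\varepsilon\qquad\text{whenever }\ h/\kappa\le\varepsilon\le\varepsilon_0.$$

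*In particular, for fixed $\mu>0$ and $\theta\in[1,2)$, the error is $O(h^{1-\theta/2})$ as $h\to0$.*

(b) *If $F_x$ has full row rank along $\xi$, then the error is $O(\sqrt h)$ for every fixed $\mu>0$ and $\theta\in[1,2]$.*

**Proof.** Put $\eta:=\sqrt{\kappa\varepsilon}$ in case (a) and $\eta:=\sqrt h$ in case (b). For small $\eta$, we have $h\le\eta^2\le\eta$. Let $M:=L/(c_1(1-q))$.

Consider a step from a point near $K$ with $\Delta\le Mh$. In case (a), (20) and (27) give $\lambda\le Ch$ and $\|\zeta\|^2\le C\varepsilon$. In case (b), we have $\lambda\le Ch$ and $\|\zeta\|\le C\|r\|\le Ch$, because $JJ^T$ is uniformly positive definite. In both cases Lemma 4.1 applies for small $\eta$, and $\|\zeta\|^2+\Delta\le C\eta^2$.

Suppose that $\operatorname{dist}(x^{i-1},X^*(t_{i-1}))\le qMh$, which is true for $i=1$, and that $\|e^{i-1}\|\le\delta_0$ with $\delta_0$ small. By (10), the first step at $t_i$ has $\Delta\le qMh+Lh/c_1=Mh$. Let $y^0=x^{i-1},y^1,\dots$ be the points generated in (S.2). Lemma 4.1(a) gives

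$$\operatorname{dist}(y^k,X^*(t_i))\le q^kMh,\qquad\|y^{k+1}-y^k\|\le2q^kMh.$$

Thus $x^i$ is well defined, $\operatorname{dist}(x^i,X^*(t_i))\le qMh$, and (14) holds. Since $\|x^i-y^k\|\le Ch$ for all $k$, summation of Lemma 4.1(b) gives

$$(x^i-x^{i-1})^T(x^i-z)\le\sum_k(y^{k+1}-y^k)^T(y^{k+1}-z)+Ch^2\le Ch\big(\|x^i-z\|^2+\eta^2\big).$$

This is (15), and Lemma 2.7 completes the proof. □

## 5. Examples

In the following examples, $\mu$ and $\theta$ are fixed, $T=1$, $u:=x_1-t$, and $R(\alpha)$ is the plane rotation through the angle $\alpha$. Multiplying both $r$ and $J$ by $R(x_2)^T$ does not change (5), and we always do so.

**Example 5.1** (Sharpness of Theorem 3.3, and the drift for $\theta=2$). Let $X=\mathbb R^2$, so that the two methods coincide, and let

$$F(t,x):=R(x_2)\begin{pmatrix}u\\u^2\end{pmatrix}.$$

Then $\|F\|^2=u^2+u^4$ does not depend on $x_2$. The set $X^*(t)$ is the line $x_1=t$, all solutions are stable, and the slow path from the origin is $(t,0)$. We have

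$$r=\begin{pmatrix}u\\u^2\end{pmatrix},\quad J=\begin{pmatrix}1&-u^2\\2u&u\end{pmatrix},\quad J^Tr=\begin{pmatrix}u+2u^3\\0\end{pmatrix},\quad J^TJ=\begin{pmatrix}1+4u^2&u^2\\u^2&u^2+u^4\end{pmatrix}.$$

Solving the normal equations gives

$$d_1=-u\big(1+O(u^2+\lambda)\big),\qquad d_2=\frac{u^3}{u^2+\lambda}\big(1+O(u^2+\lambda)\big), \tag{28}$$

where $\lambda=\mu|u|^\theta(1+O(u^2))$. Hence the first step at each $t_i$ has $u=-h+O(h^2)$, and the values $|u|$ of all later steps add up to $O(h^2)$. The function $u^2/(u^2+\mu|u|^\theta)$ is nondecreasing in $|u|$ and equals $\varepsilon/(1+\varepsilon)$ at $|u|=h$. Therefore

$$x^i_2=-\frac{\varepsilon}{1+\varepsilon}\,t_i\,(1+O(h)).$$

For $\theta<2$, the error has exact order $h^{2-\theta}$. For $\theta=2$, the limit is $(t,-t/(1+\mu))$. This agrees with (4), which here minimizes $\mu(1+w_2^2)+(1+w_2)^2$ with $w_1=1$.

**Example 5.2** (Sharpness of the exponent in Theorem 4.2(a)). Let $\theta<2$, let $k\ge2$ be an integer, and put $\sigma:=t^k$. Define

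$$X:=\{x\in\mathbb R^3\mid x_1=x_3\},\qquad F(t,x):=R(x_2)\begin{pmatrix}x_1-t\\\sigma\,(x_3-t)\end{pmatrix}.$$

On $X$, we have $\operatorname{dist}(x,X^*(t))=\sqrt2|u|\le\sqrt2\|F\|$. All solutions are stable, and the slow path from the origin is $(t,0,t)$. Here

$$r=\begin{pmatrix}u\\\sigma u\end{pmatrix},\qquad J=\begin{pmatrix}1&-\sigma u&0\\0&u&\sigma\end{pmatrix}.$$

Put $E:=u^2+\sigma^2+\lambda$. By (27), up to factors $1+O(u^2+\lambda)$ that are uniform in $t\in[0,1]$,

$$d_1=-u,\qquad d_2=-\frac{\sigma(1-\sigma^2)u^2}{E},\qquad d_3=-\frac{\sigma^2u}{E}.$$

The projection replaces $u$ by $u+\frac12(d_1+d_3)=u\big(\frac12(1-\sigma^2/E)+O(|u|)\big)$. By induction, the first step at each $t_i$ has $-3h\le u\le-h/2$ for small $h$. Its $\lambda$ is thus of exact order $h^\theta$.

No step increases $x_2$. If $h^{\theta/2}\le t_i^k\le2h^{\theta/2}$, the first step decreases it by at least $h^{2-\theta/2}/C$. There are at least $h^{\theta/(2k)-1}/C$ such indices. The error of the projected method is therefore at least

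$$h^{1-\theta/2+\theta/(2k)}/C.$$

Since $k$ is arbitrary, the exponent $1-\theta/2$ cannot be increased.

**Example 5.3** (Different limits for $\theta=2$). Let

$$X:=\{x\in\mathbb R^4\mid x_4\ge0\},\qquad F(t,x):=R(x_2)\begin{pmatrix}u\\u^2+x_3^2-x_4\end{pmatrix}.$$

Then $X^*(t)=\{x\mid x_1=t,\ x_4=x_3^2\}$, and $F_x$ has full row rank on this set. Comparing $x$ with $(t,x_2,x_3,x_3^2)$ shows that (6) holds locally even without the restriction $x\in X$. So the stronger Assumption 3.2 of [13] is satisfied.

The slow path from $(0,0,\alpha,\alpha^2)$ is $(t,0,\alpha,\alpha^2)$. For $\theta=2$, the projected method converges to it for every $\alpha$, by Theorem 4.2(b). For $\alpha\ne0$, the path lies in the interior of $X$, and the constrained method converges to it by Theorem 3.6.

For $\alpha=0$, condition (22) fails. At a point with $x_3=x_4=0$, we have

$$r=\begin{pmatrix}u\\u^2\end{pmatrix},\qquad J=\begin{pmatrix}1&-u^2&0&0\\2u&u&0&-1\end{pmatrix}.$$

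Let $d:=(d_1,d_2,0,0)$ with $d_1,d_2$ from (28). For small $u\ne0$,

$$\rho_2=u^2+2ud_1+ud_2=-u^2\Big(\frac{\mu}{1+\mu}+O(u^2)\Big)<0.$$

The gradient of the objective in (5) at $d$ is $(0,0,0,-2\rho_2)$, so $d$ solves the constrained subproblem. The constrained method thus repeats Example 5.1 and converges to $(t,-t/(1+\mu),0,0)$.

Hence the two methods have different limits from the same starting point. Moreover, the limit of the constrained method is discontinuous in $\alpha$ and does not solve (4) for $\alpha=0$. So (22) cannot be omitted from Theorem 3.6.

**Example 5.4** (Failure of the projected method for $\theta=2$). Take $F$ from Example 5.1 and $X:=\{x\in\mathbb R^2\mid x_2\ge ax_1\}$ with $a>1+\mu$. On $X$, we have $\operatorname{dist}(x,X^*(t))\le\sqrt{1+a^2}\,|u|$, and (22) holds with $\bar w=(0,1)$. From the origin, both (3) and (4) give the curve $(t,at)$. The constrained method converges to it.

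Now use projected steps with $\ell_i=1$. Let $x$ lie on the boundary of $X$, with $-u_0\le u<0$ for a small constant $u_0>0$. By (28), $x+d\notin X$. Hence $x^+$ lies on the boundary again, and

$$x_1^+-x_1=\frac{d_1+ad_2}{1+a^2}=\frac{|u|}{1+a^2}\Big(1-\frac a{1+\mu}+O(u^2)\Big)<0.$$

Thus $x_1^i\le0$ until $|u|$ exceeds $u_0$, and

$$\max_i\operatorname{dist}(x^i,X^*(t_i))\ge\min\{u_0,1\}-h.$$

The projected method does not converge to any curve of solutions.

## 6. Final remarks

Under an error bound, the exponents $\theta\in[1,2]$ all give the constrained method a quadratic local rate, but they are not equivalent for path-following. For $\theta<2$, both methods have the same limit, which depends only on the starting point and the sets $X^*(t)$. Within this range, $\theta=1$ gives the highest order. For $\theta=2$, the limit can depend on $\mu$, on the equations chosen to describe these sets, and on the method.

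Two cases with $\theta=2$ are not settled here: the constrained method outside Assumption 3.4, and the projected method with active constraints and a Jacobian that lacks full row rank. For these, Theorems 3.3 and 4.2(a) bound the distance to the slow path by $C/\mu$ and $C/\sqrt\mu$ when $\mu$ is large and $h$ is small, but they do not identify a limit. Examples 5.3 and 5.4 show that a general description would have to allow both discontinuous dependence on the starting point and loss of the path.
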